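# Efficient Demand Response with Coupled Periods: Dominance Solvability Requires Quadratic Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much communication an electricity market needs if strategic users must reach the efficient demand by discarding dominated strategies. There are $N$ users, $T\ge2$ periods, and a smooth strictly convex generation cost. Valuations are strictly concave, may couple the periods, and obey no known bound on their curvature. Efficiency in Nash equilibrium, even with a potential game, takes only $T$ numbers per user. We prove that every efficient, dominance-solvable, deterministic mechanism that is smooth and nondegenerate at one interior equilibrium makes the users send, and also receive, at least $(T-1)(N-1)^2/17$ numbers in total. Subsidies do not lower this bound. For $N\ge3$ we give a mechanism in the same class that uses $TN^2$ numbers and never runs a deficit. The optimal order is therefore $TN^2$.

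## I. Introduction

*Demand response* (DR) programs use payments to change how customers consume electricity. Their appeal rests on the fact that little has to be communicated. Each customer chooses a consumption schedule, and the utility announces a few prices or aggregates.

Barreto, Mojica-Nava and Quijano [1] showed that this architecture can be efficient when customers are strategic. Their mechanism uses one number per period, and it induces a potential game for all concave valuations. They study its stability under evolutionary dynamics, in which demand adjusts gradually. They contrast this approach with the contractive mechanisms of Healy and Mathevet [2], which need larger messages. Among their limitations they list the absence of interdependence between periods.

A designer cannot count on gradual adjustment, because automated devices may jump to a best response, act simultaneously, or use outdated data. The standard guarantee against such behavior is *dominance solvability*: iterated deletion of strictly dominated strategies leaves one profile. Best responses to recent play then converge in any order, provided that every user keeps updating and old observations are eventually dropped [3].

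We determine the communication cost of this guarantee when periods are interdependent. Up to a constant factor, the average user must handle a message as long as the schedule of the whole population.

### A. Contributions

We consider deterministic mechanisms that must work for all strictly concave non-decreasing valuations, and that satisfy a local regularity condition (Definition 2).

1) For $T\ge2$, efficiency and dominance solvability require at least $(T-1)(N-1)^2/17$ numbers in each direction (Theorem 1). No budget, participation or contraction condition is imposed. In particular, no broadcast of bounded dimension suffices as $N$ grows.

2) For $N\ge3$, a mechanism with $TN^2$ numbers suffices (Theorem 2). It is also a potential game, it never needs a subsidy, and it is budget balanced and individually rational at equilibrium.

The first statement is the main result. The second shows that its order is exact.

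### B. Related Literature

Efficient mechanisms in which users only choose their demand were characterized by Moulin [4]; see [5] for recent progress. Serial cost sharing is dominance solvable but not efficient [6]. Reichelstein and Reiter [7] found the minimal message space for Nash implementation of Walrasian allocations, which is linear in $N$. The stable mechanisms of Chen [8] and of Healy and Mathevet [2] also have linear size, but they are tuned to known bounds on curvature. The dimension obstruction in [2] concerns one-dimensional messages. Abreu and Matsushima [9] obtain dominance solvability with lotteries, finitely many types and approximate outcomes.

Stability is known to be demanding in economies with income effects [10], [11]. Our economy has none. In optimization, Malitsky and Tam [12] prove a linear lower bound on the memory of splitting methods. We know of no earlier quadratic bound for mechanisms with unrestricted communication in this quasi-linear setting.

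Several tools below have antecedents. The link between asynchronous convergence and maximum norms goes back to Chazan and Miranker [13], and our instability estimate follows the method in [14]. Proposition 1 is in the spirit of Brenner's theorem on hyperbolic systems in $L_p$ [15]. The mechanism of Theorem 2 uses the quadratic penalties of Groves and Ledyard [16]. Asking each agent to propose the whole allocation is also a known device; see [17].

### C. Organization of the Paper

Section II presents the model. Section III states the lower bound and the steps of its proof. Section IV gives the matching mechanism, and Section V concludes. All proofs are in the Appendix.

## II. Problem Statement

### A. Electricity System Model

The set of users is $\mathcal P=\{1,\dots,N\}$, with $N\ge2$. User $i$ consumes $q_i\in[0,\bar q]^T$, pays $t_i$, and obtains $v_i(q_i)-t_i$. Serving the total demand $X=\sum_iq_i$ costs $C(X)$. The designer knows $C$ but not the valuations.

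**Assumption A.** *Each $v_i$ is continuous, strictly concave and non-decreasing, with $v_i(0)=0$.*

**Assumption B.** *The cost $C:\mathbb R^T\to\mathbb R$ is smooth, with $C(0)=0$. Its Hessian is positive definite and bounded. Its partial derivatives are positive on $(0,N\bar q)^T$.*

The quadratic cost used in [1] satisfies Assumption B. Valuations need not be sums over periods. We denote by $\mu$ the unique maximizer of the aggregate surplus $\sum_iv_i(q_i)-C(X)$.

### B. Mechanisms and Solution Concept

A *mechanism* consists of compact message sets $\Sigma_i\subset\mathbb R^{d_i}$ and continuous functions $q_i(m)$ and $t_i(m)$ on $\Sigma=\prod_i\Sigma_i$. We write $d=\sum_id_i$.

Let $\mathcal R^0=\Sigma$. Let $\mathcal R_i^{k+1}$ be the set of best responses of user $i$ to probability distributions on $\mathcal R^k_{-i}$. The sets $\mathcal R^k=\prod_i\mathcal R_i^k$ are compact and decreasing. By the minimax theorem, this procedure deletes the messages that are strictly dominated by mixed strategies.

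**Definition 1.** *A mechanism is* efficient and dominance solvable *if, for every profile satisfying Assumption A, the set $\bigcap_k\mathcal R^k$ is a single point $m^*$ and $q(m^*)=\mu$.*

The point $m^*$ is then the only Nash equilibrium, and $m_i^*$ is the only best response to $m^*_{-i}$.

As usual in dimension counts, we need a condition that rules out packing many numbers into one.

**Definition 2.** *Such a mechanism is* regular *if the following hold for at least one profile of smooth valuations that satisfy Assumption A and have negative definite Hessians:*

1. *$\mu$ and $m^*$ are interior, and $q,t$ are $C^3$ near $m^*$.*
2. *At $m^*$, each user's Hessian in her own message is nonsingular, and so is the Jacobian of the joint first order conditions.*

User $i$ *sends* $d_i$ numbers. She *receives* $b_i$ numbers if, near this $m^*$ and for every valuation, her best responses depend on $m_{-i}$ only through a $C^1$ signal with values in $\mathbb R^{b_i}$.

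**Remark 1.** The mechanism of [1] has $m_i=q_i$, and $t_i$ equals $C(X)$ minus a function of $q_{-i}$. Thus $d_i=b_i=T$. Even with coupled valuations, the aggregate surplus is a potential and $\mu$ is the only equilibrium.

## III. Communication Required by Dominance Solvability

### A. The Lower Bound

**Theorem 1.** *Let $T\ge2$ and suppose that Assumption B holds. Every regular, efficient and dominance-solvable mechanism satisfies*

$$\sum_{i\in\mathcal P}\min\{d_i,b_i\}\ \ge\ \frac{(T-1)(N-1)^2}{17}.$$

The idea is as follows. When valuations are almost linear, moving energy between users is almost neutral, so best responses have many slow modes. Each mode has a weight that records which users carry it. Coupled valuations allow one period to tie together any combination of trades in the other periods. Stability under all these ties forces many modes to share very few weights. Many modes then pass through the same users, and there must be many such users.

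### B. Robust Polynomials

For $w\in\mathbb C^N$ let $W=\operatorname{diag}(w_1I_{d_1},\dots,w_NI_{d_N})$. Let $\mathbb H=\{w:\operatorname{Re}w_i>0\text{ for all }i\}$. A *product norm* on $\mathbb R^d$ has the form $\max_i\|x_i\|_i$.

**Definition 3.** *A nonzero real polynomial in $w$ is* robust *if it is a limit of polynomials $c\det(W+\kappa(I-J))$, where $\kappa>0$ and $\|J\|\le1$ in a product norm. The constants, the matrix and the norm may vary along the sequence.*

This class is closed under nonzero limits, under nonzero multiples, and under $w\mapsto\tau w$ for $\tau>0$. Hence the lowest and highest homogeneous parts of a robust polynomial are robust. By Hurwitz's theorem, robust polynomials have no zeros in $\mathbb H$.

A *weight* is a linear form $\ell(w)=\sum_i\lambda_iw_i$ with $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. Its *support* is $\{i:\lambda_i>0\}$. We regard weights as points of the simplex.

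**Proposition 1.** *A robust polynomial that is even or odd is a constant times a product of factors $\ell(w)+\mathrm ic$, with $\ell$ a weight and $c$ real. In particular, a homogeneous robust polynomial is a constant times a product of weights.*

### C. Linearized Best Responses

Fix a mechanism as in Theorem 1, with $\mu$ and $m^*$ as in Definition 2. Let $p$ and $G$ be the gradient and Hessian of $C$ at $\sum_i\mu_i$. Put $\Gamma=\mathbf 1\mathbf 1^\top\otimes G$. At $m^*$ define

$$Q=\frac{\partial q}{\partial m},\qquad B_i=\Big(\frac{\partial q_i}{\partial m_i}\Big)^{\!\top},\qquad A_{ij}=\frac{\partial^2(t_i-p\cdot q_i)}{\partial m_i\,\partial m_j},$$

and let $B=\operatorname{diag}(B_i)$. Throughout, $H=\operatorname{diag}(H_1,\dots,H_N)$ has symmetric $T\times T$ blocks, which represent the curvature of the valuations. Let $\mathcal A(H)=A+BHQ$, let $D(H)$ be its block diagonal part, and set

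$$J(H)=I-D(H)^{-1}\mathcal A(H),\qquad F(H,w)=\det\big(\mathcal A(H)+WD(H)\big).$$

**Proposition 2.**

1. *For $H\succ0$, the matrix $J(H)$ is the Jacobian at $m^*$ of the best response map of some profile satisfying Assumption A. For each $0<\vartheta<1$ there is a product norm with $\|\vartheta J(H)\|\le1$.*
2. *Near $w=0$ we have $F(H,w)=c(w)\det(M(w)+H)$. Here $c$ and $M$ are real analytic and independent of $H$, with $c(0)\ne0$ and $M(0)=\Gamma$.*
3. *For $H\succeq0$ we have $D(H)\succ0$, and $F(H,w)=\det D(H)\,\det(W+I-J(H))$ is robust.*

### D. Structure of the Slow Modes

Let $H^\delta$ have all its blocks equal to $\operatorname{diag}(\delta,\dots,\delta,1)$. Let $F_*$ be the lowest homogeneous part of $F(H^0,\cdot)$. By Proposition 1, it is a constant times a product of weights. We always count these factors with multiplicity.

A small group of users cannot carry many of them.

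**Proposition 3.** *For every $S\subset\mathcal P$, at most $2(T-1)|S|$ factors of $F_*$ have support contained in $S$.*

Let $K=\ker\Gamma=\{x\in\mathbb R^{NT}:\sum_ix_i=0\}$ be the space of trades. Let $L\subset K$ consist of the trades that vanish in period $T$, so that $\dim L=(T-1)(N-1)$. For a subspace $E$, we write $Y|_E$ for the orthogonal compression of a matrix $Y$ to $E$. Expand $M=\Gamma+M_1+M_2+\cdots$ in homogeneous parts, and put $Z(w)=M_1(w)|_L$.

**Proposition 4.** *There is a subspace $L_0\subset L$ that is annihilated by $Z(w)$ and $Z(w)^\top$ for all $w$, and whose orthogonal complement $V$ in $L$ has the following properties. The polynomial $\Delta(w)=\det Z(w)|_V$ is robust. Moreover, there are integers $r_1,r_2\ge0$ with $r_1+r_2\ge\dim V$ such that*

1. *at least $r_1$ factors of $\Delta$ are collinear weights;*
2. *at least $r_2$ factors of $\Delta$ are equal to one weight.*

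The subspace $L_0$ can be large, because dominance solvability gives no contraction that is uniform in the valuations. The last step shows that all the modes in $L_0$ have the same weight.

**Proposition 5.** *Let $r_3=\dim L_0$. Then $F_*$ is a constant times $\Delta\,\ell^{2r_3}$ for a single weight $\ell$.*

## IV. A Mechanism of Optimal Order

Let $N\ge3$. User $i$ proposes a schedule for everyone, $m_i=(m_{i1},\dots,m_{iN})\in\mathbb R^{NT}$. She consumes her own entry $q_i=m_{ii}\in[0,\bar q]^T$. Her other entries range over a large box. Write $s_i=\sum_km_{ik}$.

Choose $\Lambda>\sup\|\nabla^2C\|$, put $\kappa=\Lambda(N-1)/N$, and define

$$\tilde C(s)=\max_X\Big[C(X)-\frac\Lambda2|X-s|^2\Big].$$

The basic charge of user $i$ is

$$t_i^0=\frac{\tilde C(s_i)}N+\frac\kappa2\sum_{j\ne i}|m_i-m_j|^2-\frac{\kappa}{2(N-2)}\sum_{\substack{j<k\\ j,k\ne i}}|m_j-m_k|^2 .$$

We add transfers that do not affect incentives. The target bills are

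$$\sigma_i(q)=\nabla C(X)\cdot q_i-\frac{\nabla C(X)\cdot X-C(X)}N,$$

which charge marginal cost and return the profit in equal parts. From a message $m_l$, form a profile $\hat q(m_l)$ by adding $\nabla\tilde C(s_l)/(\Lambda(N-1))$ to each entry $m_{lk}$ with $k\ne l$. For each $i<N$, fix a user $l\notin\{i,i+1\}$. User $i$ pays user $i+1$ the amount $\sum_{j\le i}(\sigma_j-C(X)/N)$, evaluated at $\hat q(m_l)$.

**Theorem 2.** *Let $N\ge3$ and suppose that Assumptions A and B hold. This mechanism is regular, efficient and dominance solvable, with $d_i=b_i=NT$. It induces a potential game. Payments cover the cost at every message profile. At equilibrium user $i$ pays $\sigma_i(\mu)$, the budget is balanced, and every user's surplus is nonnegative.*

## V. Conclusions and Future Directions

With at least two coupled periods and no known bounds on curvature, regular efficient mechanisms face a sharp trade-off. A potential game needs $T$ numbers per user. Dominance solvability needs order $TN$ numbers per user on average, whatever subsidy is available. In a large population, a program built on a few broadcast aggregates must therefore rely on some restriction on the users' valuations or on their learning.

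It would be useful to find the exact constant, and to learn how the bound changes when a small loss of surplus is tolerated.

### A. Limitations

Theorem 1 concerns deterministic, exactly efficient, regular mechanisms. It does not cover lotteries or a fixed supply. Its proof uses valuations that couple periods and are almost linear in some directions, and it gives no information for $T=1$. Theorem 2 provides no rate of convergence, and its mechanism can run a surplus away from equilibrium.

## VI. Appendix

We use two classical facts.

**(SG)** The Sylvester–Gallai theorem [18]: if a finite subset of a real affine space is not collinear, some line contains exactly two of its points.

**(P)** A nonzero branch of an algebraic function has the form $\phi(s)=cs^\gamma(1+o(1))$ near $s=0$. Along a small half circle in $\operatorname{Re}s>0$, its argument changes by almost $\gamma\pi$. So it takes a value with positive real part if $\gamma>1$, and a positive real value if $\gamma>2$.

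### Proof of Proposition 1

Let $P$ be robust. We first prove the following claim.

*If $\theta\in\mathbb R^N$ and $P(\mathrm i\theta)=0$, then $P(\mathrm i\theta+w)$ has a divisor with real coefficients that vanishes at $w=0$.*

Take a sequence $(\kappa_\nu,J_\nu)$ as in Definition 3. Extend each norm to $\mathbb C^d$ by $\max_\alpha\|\operatorname{Re}(e^{\mathrm i\alpha}x)\|$. This is again a product norm, and $\|J_\nu\|\le1$ still holds. Let $\Theta$ be the matrix $W$ at $w=\theta$. Since $|1+\kappa_\nu+\mathrm i\theta_i|\ge1+\kappa_\nu$, the matrix

$$R_\nu=\big(I+\mathrm i\Theta+\kappa_\nu(I-J_\nu)\big)^{-1}$$

has norm at most one.

After a change of basis in each block, the norms are uniformly equivalent to the Euclidean norm, by John's theorem. Along a subsequence both the norms and the matrices converge. We obtain a product norm and a matrix $R$ with $\|R\|\le1$ and

$$P(\mathrm i\theta+w)=P(\mathrm i\theta+\mathbf 1)\det\big(I-(I-W)R\big).$$

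Setting $w=0$ gives a unit vector $x$ with $Rx=x$. Choose a functional $y$ with $yx=\|y\|_*=1$. Let $\Pi_i$ be the projection on block $i$. Every functional $z$ satisfies $\sum_i\|z\Pi_i\|_*=\|z\|_*$ and $\|zR\|_*\le\|z\|_*$. Therefore, for each $k$, the numbers

$$y\,\Pi_{i_1}R\,\Pi_{i_2}R\cdots\Pi_{i_k}R\,x$$

have absolute values that sum to at most one. Their sum is $yR^kx=1$, so all of them are real.

Up to sign, sums of these numbers are the Taylor coefficients at $w=\mathbf 1$ of the rational function

$$\phi(w)=y\big(I-(I-W)R\big)^{-1}x.$$

Hence the reduced denominator of $\phi$ can be taken real. It divides $P(\mathrm i\theta+w)$. It vanishes at $0$ because $\phi(s\mathbf 1)=1/s$. This proves the claim.

Now let $P$ be even or odd. Then $P(\mathrm i\theta)$ is a constant times a real polynomial $\tilde P(\theta)$. Since $P$ has no zeros in $\pm\mathbb H$, the polynomial $s\mapsto\tilde P(\theta+s\mathbf 1)$ has only real roots for real $\theta$. It has full degree, because the highest part of $P$ does not vanish at $\mathbf 1$.

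Let $f$ be an irreducible real factor of $\tilde P$. On a generic real line with direction $\mathbf 1$, it has $\deg f$ simple real roots, and no other irreducible factor vanishes at them. Let $\theta$ be one of these points. Since $\nabla f(\theta)\neq0$, the polynomial $f$ is not a product of two conjugate factors, so it is irreducible over $\mathbb C$.

Thus $f(\theta-\mathrm iw)$ is the only irreducible factor of $P(\mathrm i\theta+w)$ that vanishes at $0$. By the claim, it is proportional to its conjugate $f(\theta+\mathrm iw)$. Comparing linear terms shows that $f(\theta+\cdot)$ is odd. So the second derivative of $f$ along the line vanishes at all $\deg f$ roots, which forces $\deg f=1$.

The factors of $P$ therefore have the form $\ell(w)+\mathrm ic$, with $\ell$ and $c$ real and $\ell(\mathbf 1)=1$. A negative coefficient of $\ell$ would produce a zero in $\mathbb H$. ∎

### Proof of Proposition 2

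*Step 1: one equilibrium serves all curvatures.* For $H\succ0$ and small $\varepsilon>0$, let

$$v_i^H(q_i)=p\cdot q_i-\varepsilon\sqrt{\varepsilon^2+(q_i-\mu_i)^\top H_i(q_i-\mu_i)}+\text{const}.\tag{1}$$

This profile satisfies Assumption A. Its gradients at $\mu$ equal $p$ and its Hessians equal $-H_i$, so its optimum is $\mu$.

Let $\hat v$ be the profile of Definition 2, with Hessians $-\hat H_i$ at $\mu$. Shift $\hat v_i$ and $v_i^H$ to agree at $\mu_i$, and take their minimum. Up to constants, the resulting profile satisfies Assumption A. Both original equilibria remain equilibria, since their payoffs are unchanged and no deviation pays more than before. By uniqueness they coincide. So $m^*$ is the equilibrium for every $v^H$.

*Step 2: the Jacobian.* The Jacobian of the first order conditions is $-\mathcal A(H)$. The second order conditions give $A_{ii}+B_iH_iB_i^\top\succeq0$ for all $H\succ0$, hence $A_{ii}\succeq0$. The kernel of this block is then $\ker A_{ii}\cap\ker B_i^\top$, which is zero by regularity. So $D(H)\succ0$.

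By compactness, best responses to messages near $m^*_{-i}$ lie near $m_i^*$. By the implicit function theorem they form a $C^2$ map $\beta$ with Jacobian $J=J(H)$.

*Step 3: the norm.* Put $m^*$ at the origin, and let $\mathcal B$ be the unit ball of a fixed product norm. For a set $\mathcal X$, let $\mathcal L\mathcal X$ be the product of the $N$ block projections of $J\mathcal X$. The operation $\mathcal L$ is monotone and respects Minkowski sums. Let $\rho_k$ be the radius of $\mathcal L^k\mathcal B$ about the origin. This sequence is submultiplicative, so $\rho=\lim\rho_k^{1/k}$ exists.

Suppose that $\rho>1$, and choose $\lambda\in(\sqrt\rho,\rho)$. Since $\rho_k\lambda^{-k}\to\infty$, there are arbitrarily large $n$ with $\rho_k\le\rho_n\lambda^{k-n}$ for all $k\le n$. For such an $n$ and small $\eta>0$, let

$$\mathcal X_0=(\eta/\rho_n)\mathcal B,\qquad \mathcal X_{k+1}=\prod_i\beta_i(\mathcal X_k).$$

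Then $\mathcal X_k\subset\mathcal R^k$. Let $e_k$ be the radius of $\mathcal X_k$. As long as $e_k$ is small, the Hausdorff distance between $\mathcal X_{k+1}$ and $\mathcal L\mathcal X_k$ is at most $c_1e_k^2$. Therefore

$$|e_k-\eta\rho_k/\rho_n|\le c_1\sum_{j<k}\rho_{k-1-j}\,e_j^2 .$$

If $e_j\le2\eta\lambda^{j-n}$ for all $j<k$, the right side is at most $c_2\eta^2\lambda^{2(k-n)}$, because $\sum_j\rho_j\lambda^{-2j}<\infty$. Fix a small $\eta\le1/(2c_2)$, independent of $n$. Induction gives $e_k\le2\eta\lambda^{k-n}$ for all $k\le n$, and then $e_n\ge\eta/2$. This is impossible, since the compact sets $\mathcal R^n$ shrink to a point.

Hence $\rho\le1$. For $\vartheta<1$, the set $\sum_k\vartheta^k\mathcal L^k\mathcal B$ is the unit ball of a product norm, and $\vartheta J$ maps it into itself. This proves item 1.

*Step 4: efficiency.* Add a small linear term $z_i\cdot q_i$ to each $v_i^{\hat H}$. By compactness and uniqueness, the equilibrium is continuous in $z$. By the implicit function theorem, its derivative is $\mathcal A(\hat H)^{-1}B$. The derivative of the optimum is $(\Gamma+\hat H)^{-1}$. So efficiency gives

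$$Q\mathcal A(\hat H)^{-1}B=(\Gamma+\hat H)^{-1}.$$

Define $Y(w)=(Q+B^\top W)\big(\mathcal A(\hat H)+WD(\hat H)\big)^{-1}B$, which is analytic and invertible near $0$. Replacing $\hat H$ by $H$ adds $B(H-\hat H)(Q+B^\top W)$ to the matrix that defines $F$. Therefore

$$F(H,w)=F(\hat H,w)\det\big(I+(H-\hat H)Y(w)\big).$$

Item 2 follows with $M=Y^{-1}-\hat H$.

*Step 5: semidefinite $H$.* By item 1, the spectral radius of $J(H)$ is at most one. Hence $|F(H,0)|\le2^d\det D(H)$. Let $H_i\to0$, with the other blocks equal to $I$. The matrix $\Gamma+H$ stays positive definite in the limit, so $\det A_{ii}\ne0$. Thus $D(H)\succ0$ for all $H\succeq0$, and item 3 follows from item 1 by taking limits. ∎

### Proof of Proposition 3

Let $k$ be the number of factors supported in $S$. Let $f_S(s,\delta)$ be the determinant of the principal submatrix of $\mathcal A(H^\delta)+sD(H^\delta)$ on the blocks in $S$. It is a positive multiple of $\det(sI+I-J(H^\delta)_{SS})$ for $\delta\ge0$.

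We first show that $s^k$ divides $f_S(s,0)$. This is clear if $S=\mathcal P$. Otherwise, set $w_i=s$ on $S$ and $w_i=z$ off $S$ in $F(H^0,w)$. The lowest homogeneous part becomes a constant times $s^k\prod_j(\alpha_js+\alpha_j'z)$, with all $\alpha'_j>0$. So $k$ of the roots $s(z)$ are $o(z)$ as $z\to0$. There are no zeros in $\mathbb H$, so by (P) these roots vanish identically. Hence $s^k$ divides the polynomial. It then divides the leading coefficient in $z$, which is a nonzero multiple of $f_S(s,0)$.

Next let $\delta>0$ and $J=J(H^\delta)$. By Proposition 2, the spectral radius of $J_{SS}$ is at most one. So $f_S(s,\delta)\ne0$ for $\operatorname{Re}s>0$.

We claim that $f_S(0,\delta)\ne0$ as well. Consider $\chi(z)=\det(I-\operatorname{diag}(I_S,zI_{-S})J)$. Replacing $J$ by $\vartheta J$ gives a function without zeros in $|z|<1$. Also $\chi(1)\ne0$, by item 2 of Proposition 2. Letting $\vartheta\to1$, Hurwitz's theorem gives $\chi(0)\ne0$, as claimed.

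The parameter $\delta$ enters $f_S$ through a matrix of rank at most $(T-1)|S|$. By Weierstrass preparation, near the origin $f_S$ is a unit times a product of at most $(T-1)|S|$ factors $\delta-\delta_j(s)$. No $\delta_j$ vanishes identically, since $f_S(\cdot,0)\not\equiv0$. None is positive real for $\operatorname{Re}s>0$. By (P),

$$\text{each }\delta_j(s)\text{ vanishes to order at most }2.\tag{2}$$

So $f_S(s,0)$ vanishes to order at most $2(T-1)|S|$. ∎

### Proof of Proposition 4

*Step 1: the last period ties together any combination of trades.* For $H\succ0$, the polynomial $\tau^{-\dim K}F(\tau H,\tau w)$ tends to a nonzero multiple of $\det(M_1(w)+H)|_K$ as $\tau\to0$. So this determinant is robust.

Fix $a\in L$ and $\delta,h>0$. Write $x_i=(x_i',x_i^T)$, where $x'_i\in\mathbb R^{T-1}$. Choose $H$ with quadratic form

$$\delta|x|^2+\frac{Nh}{\varepsilon^2}\sum_i\big(x_i^T+\varepsilon a_i\cdot x_i'\big)^2 .$$

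On $K$, use the coordinates $x'\in L$ and $y_i=x_i^T+\varepsilon(a_i\cdot x_i'-a\cdot x'/N)$. They satisfy $\sum_iy_i=0$, so the second term equals $Nh\varepsilon^{-2}|y|^2+h(a\cdot x')^2$. Normalize the determinant and let $\varepsilon\to0$. It follows that

$$\det\big(Z(w)+\delta I+h\,aa^\top\big)\ \text{ is robust.}\tag{3}$$

Letting $h\to0$ or $h\to\infty$, we see that $\det(Z(w)|_E+\delta I)$ is robust when $E$ is $L$ or any hyperplane of $L$.

*Step 2: kernels do not depend on $w$.* Let $w$ be real and positive. Since (3) has no zero for any $h>0$, we have $a^\top(Z+\delta I)^{-1}a\ge0$ for all $a$ and all $\delta>0$. Hence $Z+Z^\top\succeq0$. Each compression $Z|_E$ therefore has equal left and right kernels.

Let $E$ be as in Step 1, and let $r$ be the generic rank of $Z|_E$. If $r>0$, the matrix of $r\times r$ minors of $Z|_E$ is symmetric and has rank one. Write it as $c(w)\zeta(w)\zeta(w)^\top$, where $\zeta$ is a vector of real polynomials without a common factor. Then $c$ is a polynomial.

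The trace $c|\zeta|^2$ is the lowest nonzero coefficient of $\det(Z|_E+\delta I)$ as a polynomial in $\delta$. It is thus robust and homogeneous. By Proposition 1 it splits into real linear factors. A real linear factor of $|\zeta|^2$ would divide every entry of $\zeta$, so $\zeta$ is constant.

The vector $\zeta$ determines the range of $Z|_E$. So the generic kernel is a fixed subspace, annihilated on both sides for all $w$. This also holds trivially if $r=0$.

Let $L_0$ be this kernel for $E=L$. From now on we regard $Z$ as acting on $V$. For $a\in V$ put $g_a(w)=a^\top Z(w)^{-1}a$. Dividing (3) by $\delta^{\dim L_0}$ and letting $\delta\to0$ shows that $\Delta$ and $\Delta(1+hg_a)$ are robust.

*Step 3: the poles of $g_a$ are collinear.* Suppose that $g_a\not\equiv0$. Then $\Delta g_a$ is robust and homogeneous. By Proposition 1,

$$g_a=c\prod_{j=1}^k\ell_j^{-e_j},$$

with $c>0$, distinct weights $\ell_j$, and nonzero integers $e_j$ that sum to one.

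On $\mathbb H$ the function $g_a$ avoids $(-\infty,0]$. Hence $|\sum_je_j\arg\ell_j(w)|<\pi$ there. Let $w\to\mathrm i\theta$, where no $\ell_j(\theta)$ is zero. The integer $\sum_je_j\operatorname{sign}\ell_j(\theta)$ is odd and has absolute value at most two. So

$$\sum_je_j\operatorname{sign}\ell_j(\theta)=\pm1.\tag{4}$$

If the weights were not collinear, (SG) would give two of them whose span contains no other. Choose $\theta$ at which exactly these two vanish. Near $\theta$ they take all four sign patterns, while the other signs stay fixed. The sum in (4) would then vary by at least four, which is impossible.

So the weights are collinear. Number them in order along their line. By (4), every partial sum $e_1+\dots+e_j$ is $0$ or $1$. Thus the exponents are $1,-1,1,\dots,1$. Since zeros and poles interlace, the partial fraction expansion has nonnegative coefficients:

$$g_a=\sum_\ell\frac{c_\ell(a)}{\ell},\qquad c_\ell(a)\ge0 .$$

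Here $\ell$ runs over the distinct factors of $\Delta$. The formula also holds when $g_a\equiv0$.

The functions $1/\ell$ are linearly independent, so each $c_\ell$ is a positive semidefinite quadratic form on $V$. A generic $a$ makes all the nonzero forms positive. Hence all the weights with $c_\ell\ne0$ are collinear.

*Step 4: multiplicities.* Let $r_\ell=\operatorname{rank}c_\ell$. Let $E$ be a matrix whose $r_\ell$ columns span a subspace on which $c_\ell$ is positive definite. Let a real $w$ approach a generic point of $\{\ell=0\}$, with $\ell(w)>0$. The symmetric part of $E^\top Z^{-1}E$ is then at least a constant times $I/\ell(w)$. So $|\det(E^\top Z^{-1}E)|$ is at least a constant times $\ell(w)^{-r_\ell}$.

On the other hand, $\Delta\det(E^\top Z^{-1}E)$ is, up to sign, the determinant of $Z$ bordered by $E$, so it is a polynomial. Hence $\ell^{r_\ell}$ divides $\Delta$. Item 1 holds with $r_1=\sum_\ell r_\ell$.

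Finally, let $\mathcal N=\bigcap_\ell\ker c_\ell$ and $r_2=\dim\mathcal N$. Then $r_1+r_2\ge\dim V$. For nonzero $a\in\mathcal N$ we have $g_a\equiv0$. For positive $w$, the compression of $Z(w)$ to the hyperplane $a^\perp\subset L$ then has kernel $L_0\oplus\mathbb R\,Z(w)^{-1}a$. By Step 2, the direction of $Z(w)^{-1}a$ is constant.

So every nonzero vector of $\mathcal N$ is an eigenvector of $Z(w)Z(\mathbf 1)^{-1}$. This matrix therefore acts on $\mathcal N$ as a scalar $\ell_0(w)$, which is linear in $w$. Hence $\ell_0^{r_2}$ divides $\Delta$, which is item 2. ∎

### Proof of Proposition 5

*Step 1: a second scaling limit.* Decompose $\mathbb R^{NT}=V\oplus L_0\oplus L^\perp$. Let $S_\tau$ multiply these three subspaces by $\tau^{-1/2}$, $\tau^{-1}$ and $1$. Given $H$, obtain $H[\tau]$ by multiplying the rows and the columns of the first $T-1$ periods by $\tau$. Let $\Omega$ be the orthogonal projection onto the sum of $L_0$ and the coordinates of period $T$.

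As $\tau\to0$, we have $S_\tau H[\tau]S_\tau\to\Omega H\Omega$. By Proposition 4, the matrix $S_\tau M(\tau w)S_\tau$ tends to the direct sum of $Z(w)|_V$ and

$$\mathcal M(w)=\begin{pmatrix}M_2(w)&M_1(w)\\M_1(w)&\Gamma\end{pmatrix}\quad\text{on }L_0\oplus L^\perp,$$

where each entry denotes the corresponding block. Put $P_H(w)=\det(\mathcal M(w)+\Omega H\Omega)$. Then

$$\tau^{-\dim V-2r_3}F(H[\tau],\tau w)\to c(0)\,\Delta(w)P_H(w).\tag{5}$$

The degree of $P_H$ is at most $2r_3$. For $H\succ0$ we have $P_H(0)>0$, so $\Delta P_H$ is robust.

*Step 2: $P_H$ splits.* Reverse the signs of the entries of $H$ that couple period $T$ with the other periods. The new matrix is again positive definite, and its polynomial is $P_H(-w)$. So $P_H$ has no zeros in $\pm\mathbb H$.

For positive $w$, the real polynomial $s\mapsto P_H(sw)$ therefore has only nonzero imaginary roots, so it is even. Hence $P_H$ is even. Proposition 1, applied to $\Delta P_H$, gives

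$$P_H=P_H(0)\prod_k(1+c_k\ell_k^2),\qquad c_k>0.\tag{6}$$

Taking a Schur complement shows that $P_{H^\delta}$ is a fixed constant times $\det(\tilde M_2(w)+\delta I)$, where $\tilde M_2$ is a homogeneous quadratic matrix on $L_0$. Also $H^\delta[\tau]=H^{\tau^2\delta}$. If $P_{H^0}(\mathbf 1)$ were zero, then by (5) the polynomial $\delta\mapsto F(H^\delta,\tau\mathbf 1)$ would have a root of size $o(\tau^2)$. This contradicts (2) for $S=\mathcal P$.

Thus $F_*$ is a constant times $\Delta P_{H^0}$. Moreover, $P_I$ has degree $2r_3$, and

$$P_{H^\delta}=P_I(0)\prod_{k=1}^{r_3}(\delta+c_k\ell_k^2).\tag{7}$$

It remains to show that the weights in (7) are equal. We may assume that $r_3>0$.

*Step 3: a rank-one change involves one weight.* Let $H\succ0$ satisfy $\deg P_H=2r_3$, and put $\mathcal G=\Omega(\mathcal M+\Omega H\Omega)^{-1}\Omega$. For a vector $u$ supported on one user, let $\gamma_u=u^\top\mathcal Gu$. Then $P_{H+huu^\top}=P_H(1+h\gamma_u)$.

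We claim that $\gamma_u$ is a function of a single weight of $P_H$. Suppose that it is not constant, and write $\gamma_u=f/g$ in lowest terms. Then $g$ divides $P_H$, and $g+hf$ divides $P_{H+huu^\top}$. By (6), for each $h>0$ the zero set of $g+hf$ is a union of pairs of parallel hyperplanes $\{\ell=\pm\mathrm ic\}$, with $c\ne0$.

Fix one such pair. A hyperplane that belongs to another value of $h$, and is not parallel to the pair, meets the pair in two disjoint flats of codimension two. These flats determine it, and they lie in $\{f=g=0\}$. Since $f$ and $g$ are coprime, that set contains only finitely many flats of codimension two.

So for all but finitely many $h$, the polynomial $g+hf$ is a polynomial in $\ell$. The same then holds for $f$ and $g$. The bound $\deg P_{H+huu^\top}\le\deg P_H$ gives $\deg f\le\deg g$. Hence $g$ is not constant, and $\ell$ is a weight of $P_H$.

*Step 4: all weights agree.* Take $H=I$. For a given user and a given weight, the vectors $u$ for which $\gamma_u$ is a function of that weight form an algebraic set. Finitely many such sets cover $\mathbb R^T$, so one of them is all of $\mathbb R^T$. Thus one weight serves all the vectors of that user.

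Differentiating the logarithm of (7) at $\delta=1$ gives

$$\sum_u\gamma_u=\sum_k\frac1{1+c_k\ell_k^2},$$

where $u$ runs over the coordinate vectors of the first $T-1$ periods. So every weight in (7) appears in a pole of some $\gamma_u$.

Suppose that two weights $\ell\ne\ell'$ occur. Then there are users $i\ne j$ such that, for generic vectors $u$ of $i$ and $u'$ of $j$, the function $\gamma_u$ is a nonconstant function of $\ell$ and $\gamma_{u'}$ is a nonconstant function of $\ell'$.

The block of $\mathcal G(0)$ for period $T$ is $(I+g_0\mathbf 1\mathbf 1^\top)^{-1}$, where $g_0=1/(G^{-1})_{TT}>0$. Its off-diagonal entries are nonzero, and $\mathcal G(0)$ is symmetric. So for generic $u,u'$ the function $\psi=(u^\top\mathcal Gu')(u'^\top\mathcal Gu)$ is not identically zero.

Now apply Step 3 to $I+hu'u'^\top$, for small $h>0$. Its polynomial is $P_I(1+h\gamma_{u'})$, which has degree $2r_3$ and no new weights. By the Sherman–Morrison formula,

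$$\gamma_u-\frac{h\psi}{1+h\gamma_{u'}}$$

is therefore a function of one of the weights in (7). Along a sequence $h\to0$ this weight is fixed. It must be $\ell$, because the limit is $\gamma_u$.

So $\psi/(1+h\gamma_{u'})$ is a function of $\ell$ for two different values of $h$. Dividing one by the other shows that $\gamma_{u'}$ is a function of $\ell$. This contradicts the fact that it is a nonconstant function of $\ell'$. ∎

### Proof of Theorem 1

The best response of user $i$ is constant on the fibers of her signal. Its derivative has rank at most $b_i$ wherever the signal has locally constant rank. Such points are dense, so the bound holds at $m^*$. Letting $H\to H^0$, block row $i$ of $J(H^0)$ has rank at most $k_i=\min\{d_i,b_i\}$.

Consequently $(1+w_i)^{d_i-k_i}$ divides $F(H^0,w)$. Removing this factor leaves the lowest homogeneous part unchanged. So $\deg_{w_i}F_*\le k_i$, and

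$$\mathcal D:=\sum_ik_i\ \ge\sum_{\text{factors }\ell\text{ of }F_*}|\operatorname{supp}\ell| .$$

Put $T'=T-1$. By Proposition 3, a weight that occurs $k$ times has at least $k/(2T')$ users in its support. Propositions 4 and 5 then give

$$\mathcal D\ge\frac{r_2^2}{2T'},\qquad \mathcal D\ge\frac{(2r_3)^2}{2T'} .$$

Now take $r_1$ collinear factors. If they are all equal, then $\mathcal D\ge r_1^2/(2T')$. Otherwise, let $k'$ and $k''$ of them be equal to the two extreme weights. The support of each remaining one contains the supports of all $r_1$ factors. In both cases $\mathcal D\ge r_1^2/(4T')$, because

$$k'^2+k''^2+(r_1-k'-k'')\,r_1\ \ge\ r_1^2/2.$$

Combining the three bounds gives

$$T'(N-1)\le r_1+r_2+r_3\le\Big(2+\sqrt2+\tfrac1{\sqrt2}\Big)\sqrt{T'\mathcal D}.$$

The square of the constant is less than $17$. ∎

### Proof of Theorem 2

The maximizer in the definition of $\tilde C(s)$ solves $s=X-\nabla C(X)/\Lambda$, and $\nabla\tilde C(s)=\nabla C(X)$. So $\tilde C$ is smooth. It is convex, with Hessian $\nabla^2C\,(I-\nabla^2C/\Lambda)^{-1}$.

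*Budget and potential.* Total payments equal

$$\Phi(m)=\frac1N\sum_i\tilde C(s_i)+\frac\kappa2\sum_{i<j}|m_i-m_j|^2 .$$

The difference $t_i-\Phi$ does not depend on $m_i$. Hence $\Psi=\sum_iv_i(m_{ii})-\Phi$ is a potential.

Since $X-s_i=\sum_{k\ne i}(m_{kk}-m_{ik})$, the Cauchy–Schwarz inequality gives

$$\Phi(m)\ge\frac1N\sum_i\Big[\tilde C(s_i)+\frac\Lambda2|X-s_i|^2\Big]\ge C(X).$$

Both inequalities are equalities when $m_{ik}=q_k-\nabla C(X)/(\Lambda(N-1))$ for all $k\ne i$. We take the box large enough to contain all these values in its interior.

Let $m^*$ be this profile for $q=\mu$. It maximizes $\Psi$, so it is an equilibrium. At $m^*$ all the basic charges equal $C(X)/N$, and $\hat q(m_l^*)=\mu$ for every $l$. So user $i$ pays $\sigma_i(\mu)$. Her surplus is nonnegative, because $\mu_i$ maximizes $v_i(q_i)-\nabla C(X)\cdot q_i$, and $\nabla C(X)\cdot X\ge C(X)$ by convexity.

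*Dominance solvability.* Let $\bar m$ be the expected average of the other users' messages. A best response of user $i$ minimizes

$$\frac{\tilde C(s_i)}N-v_i(m_{ii})+\frac{\kappa(N-1)}2|m_i-\bar m|^2$$

over $\Sigma_i$. In particular, she receives $NT$ numbers.

Let $e$ and $\bar e$ be the deviations of this best response and of $\bar m$ from their values at $m^*$. Monotonicity of subgradients gives

$$(\bar e-e)\cdot e\ge0.\tag{8}$$

Since $v_i$ is strictly concave, the inequality is strict if the $i$th block of $e$ is nonzero.

Let $\mathcal R=\bigcap_k\mathcal R^k$. By compactness, each message in $\mathcal R_i$ is a best response to a distribution on $\mathcal R_{-i}$. Choose a user $i$ and a message $m_i^*+e\in\mathcal R_i$ with $|e|$ maximal. Then $|\bar e|\le|e|$. So (8) forces $\bar e=e$, and the $i$th block of $e$ is zero.

Since $e$ is an extreme point of the ball of radius $|e|$, it follows that $m_j^*+e\in\mathcal R_j$ for every $j$. The same argument, applied to user $j$, shows that the $j$th block of $e$ is zero. Hence $e=0$ and $\mathcal R=\{m^*\}$.

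*Regularity.* Take the valuations (1) at any interior $\mu$. The outcome functions are smooth. A null vector of the Hessian of $\Psi$ must move all messages equally and must leave every $m_{ii}$ fixed. Such a vector is zero. So this Hessian is negative definite, which gives both nonsingularity conditions. ∎

## References

[1] C. Barreto, E. Mojica-Nava and N. Quijano, "Incentives-based mechanism for efficient demand response programs," arXiv:1408.5366, 2014.

[2] P. J. Healy and L. Mathevet, "Designing stable mechanisms for economic environments," *Theoretical Economics*, vol. 7, pp. 609–661, 2012.

[3] P. Milgrom and J. Roberts, "Adaptive and sophisticated learning in normal form games," *Games and Economic Behavior*, vol. 3, 1991.

[4] H. Moulin, "An efficient and almost budget balanced cost sharing method," *Games and Economic Behavior*, vol. 70, pp. 107–131, 2010.

[5] M. Egozcue, "Efficiency and fairness in cost sharing: Resolving Moulin's conjectures," arXiv:2612.26455, 2026.

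[6] H. Moulin and S. Shenker, "Serial cost sharing," *Econometrica*, vol. 60, pp. 1009–1037, 1992.

[7] S. Reichelstein and S. Reiter, "Game forms with minimal message spaces," *Econometrica*, vol. 56, 1988.

[8] Y. Chen, "A family of supermodular Nash mechanisms implementing Lindahl allocations," *Economic Theory*, vol. 19, pp. 773–790, 2002.

[9] D. Abreu and H. Matsushima, "Virtual implementation in iteratively undominated strategies: Complete information," *Econometrica*, vol. 60, 1992.

[10] D. G. Saari and C. P. Simon, "Effective price mechanisms," *Econometrica*, vol. 46, 1978.

[11] J. S. Jordan, "Instability in the implementation of Walrasian allocations," *Journal of Economic Theory*, vol. 39, 1986.

[12] Y. Malitsky and M. K. Tam, "Resolvent splitting for sums of monotone operators with minimal lifting," *Mathematical Programming*, vol. 201, 2023.

[13] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra and its Applications*, vol. 2, 1969.

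[14] D. Henry, *Geometric Theory of Semilinear Parabolic Equations*. Springer, 1981, Sec. 5.1.

[15] P. Brenner, "The Cauchy problem for symmetric hyperbolic systems in $L_p$," *Mathematica Scandinavica*, vol. 19, 1966.

[16] T. Groves and J. Ledyard, "Optimal allocation of public goods: A solution to the 'free rider' problem," *Econometrica*, vol. 45, 1977.

[17] D. A. Novikov, "Mechanism design and active systems theory: 60 years of parallel development," arXiv:2611.21803, 2026.

[18] P. Borwein and W. O. J. Moser, "A survey of Sylvester's problem and its generalizations," *Aequationes Mathematicae*, vol. 40, 1990.
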